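# A Short Proof of the Robustness of Multi-modal Contrastive Learning to Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-modal contrastive learning (MMCL) can produce zero-shot classifiers that remain accurate when a spurious correlation in the training data disappears. Xue et al. (2024) established this for linear encoders. The proof of their main theorem computes a singular value decomposition, bounds the noise in operator norm, and applies perturbation theory for singular vectors. We prove the theorem without these tools, using two elementary steps: *comparison*, which tests the trained model against the population cross-covariance, and *averaging*, which controls all sampling error through one mean of independent vectors. The proof is self-contained and takes about a page. It needs weaker assumptions and improves the error term from about $n^{-1/4}$ to $n^{-\gamma}$ for every $\gamma<1/2$. The same comparison gives short proofs of their results on feature sharing and caption richness, with two small corrections.

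## 1 Introduction

A classifier trained on cows standing on grass may learn to recognize grass. Zero-shot classifiers obtained from CLIP are comparatively robust to such changes of distribution (Radford et al., 2021). Xue et al. (2024) explained this in a linear model through two mechanisms, which they call *intra-class contrasting* and *inter-class feature sharing*.

Their main result, Theorem 4.4 in their paper, concerns the first mechanism. It bounds the out-of-distribution accuracy of MMCL trained on finitely many noisy, high-dimensional pairs. The bound is a simple Gaussian expression. However, its proof passes through sixteen lemmas and corollaries, and relies on the Eckart–Young–Mirsky theorem, singular value bounds for Gaussian matrices, and the theorems of Weyl and Wedin.

We show that the spectral analysis can be removed altogether, for two reasons.

1. **Comparison.** The loss is a squared Frobenius distance to the empirical cross-covariance, and the population cross-covariance is one of the matrices that the encoders can represent. The triangle inequality therefore locates every minimizer, and we never solve for one.
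2. **Averaging.** The total variance of the input noise does not grow with the dimension. We can therefore treat matrices as ordinary vectors and bound a single sample mean, without separating labels, features and noise.

The zero-shot margin is then exactly Gaussian on each test group, which gives the accuracy. The complete proof is in Appendices A and B.1. It uses no lemma of Xue et al. and no quoted concentration theorem.

We also treat the second mechanism and the role of captions. We do not reprove their Theorem 4.3 on supervised learning, which they quote from Sagawa et al. (2020). Nothing here depends on it.

## 2 Related Works

**Robustness of MMCL.** The framework, the data models and the accuracy formula are due to Xue et al. (2024). Their first data model builds on Sagawa et al. (2020). Wang et al. (2024) use a variant of it to show that MMCL can fail when the spurious feature is strong enough. We know of no earlier simplification of the main theorem.

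**Linear contrastive learning.** Nakada et al. (2023) expressed the linear MMCL loss through the centered cross-covariance and identified its minimizer as a truncated SVD. The identity that begins our proof is theirs, with the square completed. Pareek et al. (2025) study subspace recovery under the same loss. They bound the truncation error by Weyl's inequality and the sampling error by a matrix Bernstein inequality. Their argument could replace the use of Wedin's theorem, and it gives the shortest alternative route that we know. The three routes compare as follows.

| Step | Xue et al. | With the tools of Pareek et al. | This paper |
|---|---|---|---|
| Finding the minimizer | Eckart–Young–Mirsky | Eckart–Young–Mirsky | Not needed |
| Stability | Weyl and Wedin | Weyl | Triangle inequality |
| Sampling error | Separate scalar and Gaussian matrix bounds | Matrix Bernstein | One expanded moment and Markov's inequality |

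**Elementary tools.** Our ingredients are classical. Comparing a least-squares fit with the truth is the "basic inequality" (van de Geer, 2000). Our moment count extends the fourth-moment proof of the strong law (Billingsley, 1995, Section 6), and is a crude Marcinkiewicz–Zygmund inequality. Viewing an empirical covariance as a mean in a Hilbert space is standard in kernel methods (Rosasco et al., 2010). Wu et al. (2026) do so for contrastive representations before applying the Davis–Kahan theorem. Our contribution is to show that these ingredients alone prove the theorem.

## 3 A Framework for Analyzing MMCL and SL

We recall the setting of Xue et al. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices, and $\Phi$ is the standard normal distribution function.

### 3.1 Multimodal Data

**Features and inputs.** An example has a label $y$ and a feature vector $z\in\mathbb R^l$. Its image and caption are
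$$x=D_Iz+\xi_I,\qquad t=D_T\,\mu(z)+\xi_T .$$
For $M\in\{I,T\}$, the matrix $D_M\in\mathbb R^{d_M\times l}$ has orthonormal columns, and $\xi_M\sim\mathcal N(0,\sigma_{\xi,M}^2\mathbf I/d_M)$ is independent of everything else. The vector $\mu(z)$ records what the caption mentions. Until Section 5 we take $\mu(z)=z$.

**Distribution shift.** Training examples come from a distribution $\mathscr P^{Tr}$, and accuracy is measured on a distribution $\mathscr P^\star$.

### 3.2 Multi-Modal Contrastive Learning (MMCL)

**Training.** The encoders are $W_I\in\mathbb R^{p\times d_I}$ and $W_T\in\mathbb R^{p\times d_T}$, with $p\ge l$. Given $n\ge2$ pairs $(x_i,t_i)$, put $s_{ij}=\langle W_Ix_i,W_Tt_j\rangle$. The trained encoders are any minimizer of
$$\mathcal L=\frac1{n(n-1)}\sum_{i\ne j}(s_{ij}-s_{ii})+\frac\rho2\|W_I^\top W_T\|^2,\qquad \rho>0 .$$
Xue et al. write the first term as two sums, which are equal.

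**Zero-shot classification.** The prompt for label $y$ is $\mathbf p_y=D_T\,\mathbb E_{\mathscr P^\star}[z\mid y]$. An image $x$ receives the label maximizing $x^\top G\mathbf p_y$, where
$$G=\lambda W_I^\top W_T,\qquad \lambda=\rho(n-1)/n .$$
The positive factor $\lambda$ does not affect predictions.

**Comparison with the cross-covariance.** Let bars denote averages over the training set, and define
$$S=\frac1n\sum_i x_it_i^\top-\bar x\,\bar t^{\,\top},\qquad C=\mathbb E_{\mathscr P^{Tr}}[z\,\mu(z)^\top],\qquad \Sigma=\mathbb E_{\mathscr P^{Tr}}[xt^\top]=D_ICD_T^\top .$$
The next lemma is all that we need to know about training (proof in Appendix A.1).

**Lemma 3.1.** *Minimizers of $\mathcal L$ exist, and each satisfies $\|G-\Sigma\|\le2\|S-\Sigma\|$.*

### 3.3 Supervised Learning (SL)

SL appears only in Section 4.2. As in the analysis of Xue et al., who appeal to Soudry et al. (2018), we take the SL model to be the hard-margin solution. It minimizes $\|W\|^2=\sum_y\|w_y\|^2$ subject to $\langle w_y-w_{y'},x\rangle\ge1$ for every training example $(x,y)$ and every $y'\neq y$. It predicts the label maximizing $\langle w_y,x\rangle$.

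## 4 The Two Mechanisms Revisited

### 4.1 Intra-class Contrasting

#### 4.1.1 Feature distribution

**Definition 4.1 (Data Model 1).** The label $y$ is uniform on $\{\pm1\}$, and $a\in\{\pm1\}$ is a spurious attribute. Given $(y,a)$, the two coordinates of $z$ are independent, with
$$z_{\rm core}\sim\mathcal N(y,\sigma_{\rm core}^2),\qquad z_{\rm spu}\sim\mathcal N(a,\sigma_{\rm spu}^2).$$
Under $\mathscr P^{Tr}$ we have $\Pr(a=y\mid y)=p_{\rm spu}\in(1/2,1]$. Under $\mathscr P^\star$, $a$ is uniform and independent of $y$. Training pairs are drawn independently.

**Assumption 4.2.** As $n\to\infty$, we have $\sigma_{\rm core}=\Theta(1)$, $\sigma_{\rm spu}=O(1)$, $\sigma_{\xi,I},\sigma_{\xi,T}=O(\log n)$ and $d_I=\Omega(n)$.

This follows from Assumption 4.2 of Xue et al., and also from the relaxed assumption in their Appendix C.2. It requires no gap between the variances, no limit for $p_{\rm spu}$, and no growth of $d_T$.

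#### 4.1.2 Robustness of MMCL

The prompts are $\pm D_Te_1$, so Lemma 3.1 suggests that the classifier is determined by the first column of $C$. That column is $(A,q)^\top$, where
$$A=1+\sigma_{\rm core}^2,\qquad q=2p_{\rm spu}-1 .$$
Put
$$\tau=\sqrt{A^2\sigma_{\rm core}^2+q^2\sigma_{\rm spu}^2},\qquad \kappa_1=\frac{q-A}{\tau},\qquad \kappa_2=\frac{-q-A}{\tau}. \tag{1}$$
These are the constants $\kappa_1,\kappa_2$ of Xue et al. The following theorem contains their Theorem 4.4 (proof in Appendix B.1).

**Theorem 4.3 (Main theorem).** *Consider Data Model 1 under Assumption 4.2. Fix any $K>0$ and $0<\gamma<1/2$. With probability $1-O(n^{-K})$, every minimizer of $\mathcal L$ has zero-shot accuracy*

- *$1-\Phi(\kappa_1)\pm O(n^{-\gamma})$ on test examples with $a\ne y$, and*
- *$1-\Phi(\kappa_2)\pm O(n^{-\gamma})$ on test examples with $a=y$.*

*Consequently, its accuracy on $\mathscr P^\star$ is*
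$$1-\tfrac12\Phi(\kappa_1)-\tfrac12\Phi(\kappa_2)\pm O(n^{-\gamma}).$$
*The implied constants depend only on $K$, $\gamma$ and the constants in Assumption 4.2.*

Since $K$ is arbitrary, this covers every reading of the original probability $1-O(1/\mathrm{poly}(n))$. The original error term is stated as $o(1)$, and the original proof bounds it by $O(n^{-1/4}\log^{3/2}n)$.

For example, let $\sigma_{\rm core}=1$, $\sigma_{\rm spu}\to0$ and $p_{\rm spu}\to1$. The accuracy tends to $\frac12\Phi(\frac12)+\frac12\Phi(\frac32)>81\%$. Under $\mathscr P^\star$ only $z_{\rm core}$ carries information about $y$, so no classifier exceeds $\Phi(1)<85\%$. This is their Corollary 4.5.

### 4.2 Inter-class Feature Sharing

#### 4.2.1 Feature distribution

**Definition 4.4 (Data Model 2).** Let $\alpha>0$, $0\le\beta<1$ and $l=2m$. The label $(k,c)$ is uniform on $\{1,\dots,m\}\times\{\pm1\}$. Under $\mathscr P^\star$,
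$$(z_k,z_{k+m})=(c,\pm\alpha),\qquad (z_j,z_{j+m})=(\pm\beta,\pm\alpha\beta)\quad(j\le m,\ j\ne k),$$
with independent uniform signs. The distribution $\mathscr P^{Tr}$ is the same, except that $z_{k+m}=c\alpha$.

As in Xue et al., there is no input noise in this model, and every possible training vector occurs equally often in the training set.

#### 4.2.2 Robustness of SL and MMCL

Both methods learn a classifier of the same form. For $B>0$, let $h_B$ assign to class $(j,c')$ the score
$$c'\,(Bz_j+\alpha z_{j+m}) .$$
The number $B$ is the weight placed on the core feature. The following results are proved in Appendix C.

**Lemma 4.5.** *The accuracy of $h_B$ on $\mathscr P^\star$ is*
$$\tfrac12\ \text{ if } B<\alpha^2,\qquad \tfrac12+2^{-m}\ \text{ if } \alpha^2<B<\alpha^2\tfrac{1+\beta}{1-\beta},\qquad 1\ \text{ if } B>\alpha^2\tfrac{1+\beta}{1-\beta}.$$

**Theorem 4.6.** *In Data Model 2, SL learns $h_1$. Its accuracy is therefore exactly $50\%$ whenever $\alpha>1$.*

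Theorem 4.7 of Xue et al. gives the upper bound $\frac12+2/\big((1+\alpha^2)(1-\beta)^2-8\big)$. That bound implicitly requires a positive denominator, which forces $\alpha>1$, so Theorem 4.6 sharpens it.

**Theorem 4.7.** *In Data Model 2, MMCL learns $h_B$ with $B=1+(m-1)\beta^2$. Its accuracy is therefore $100\%$ whenever $\beta^2m>\alpha^2\frac{1+\beta}{1-\beta}-1+\beta^2$.*

This recovers their Theorem 4.8.

## 5 The Effect of Caption Richness

Omitting details from captions changes $C$, but it does not change the argument.

**Variation in the core feature.** In Data Model 1, let
$$\mu(z)=\big(y+\psi_{\rm core}(z_{\rm core}-y),\ a+\psi_{\rm spu}(z_{\rm spu}-a)\big)^\top,$$
where $\psi_{\rm core},\psi_{\rm spu}$ are independent Bernoulli variables with means $\pi_{\rm core},\pi_{\rm spu}$.

**Theorem 5.1.** *With these captions, Theorem 4.3 holds with $A=1+\pi_{\rm core}\sigma_{\rm core}^2$ in (1). The leading term of the accuracy on $a\ne y$ increases with $\pi_{\rm core}$ and does not depend on $\pi_{\rm spu}$.*

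The proof is in Appendix B.2. Theorem 5.2 of Xue et al. prints $\pi_{\rm core}^2$ in place of $\pi_{\rm core}$. The covariance matrix in their appendix has the first power, in agreement with ours.

**Features of other classes.** In Data Model 2, let the caption of an example in class $(k,c)$ keep coordinate $k$. Let it keep each other coordinate independently with probability $\pi$, and otherwise replace it by zero. As in the calculation of Xue et al., training averages are taken to equal their expectations.

**Theorem 5.2.** *With these captions, MMCL learns $h_B$ with $B=1+\pi(m-1)\beta^2$. For $m\geq2$ and $\beta>0$, put*
$$\tilde\pi=\frac{(1+\beta)\alpha^2-1+\beta}{(1-\beta)\beta^2(m-1)}.$$
*The accuracy is $100\%$ if $\pi>\tilde\pi$, and at most $\frac12+2^{-m}$ if $\pi<\tilde\pi$.*

The proof is in Appendix C.3. Theorem 5.4 of Xue et al. states the second bound as $50\%$, but Lemma 4.5 shows that the term $2^{-m}$ cannot be dropped. For instance, $m=2$, $\alpha=1$ and $\beta=\pi=\frac12$ give $\tilde\pi=8$ and accuracy $75\%$. Their threshold is unaffected. At $\pi=0$, MMCL and SL learn exactly the same classifier.

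## 6 Conclusion

The robustness theorem of Xue et al. follows from one least-squares comparison, one moment bound and one Gaussian probability. Spectral methods remain useful when the total noise variance is large, since the Frobenius norm is then wasteful. In the regime of the theorem they are unnecessary.

## A Preliminaries

### A.1 Comparison: Proof of Lemma 3.1

We have
$$\sum_{i\ne j}(s_{ij}-s_{ii})=\sum_{i,j}s_{ij}-n\sum_is_{ii}=-n^2\langle W_I^\top W_T,S\rangle .$$
Substituting $W_I^\top W_T=G/\lambda$ and $n/(n-1)=\rho/\lambda$ gives
$$\mathcal L=\frac{\rho}{2\lambda^2}\big(\|G-S\|^2-\|S\|^2\big).$$
As the encoders vary, $G$ ranges over all matrices of rank at most $p$. This set is closed, so a minimizer exists. The set contains $\Sigma$, whose rank is at most $l\le p$. Hence every minimizer satisfies $\|G-S\|\le\|\Sigma-S\|$, and the triangle inequality finishes the proof. ∎

### A.2 Averaging

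**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. mean-zero vectors in a Euclidean space, and let $r\ge1$ be an integer with $\mathbb E\|Y_1\|^{2r}<\infty$. Then*
$$\mathbb E\|\bar Y\|^{2r}\le r^{2r}n^{-r}\,\mathbb E\|Y_1\|^{2r}.$$

*Proof.* Expand
$$\Big\|\sum_iY_i\Big\|^{2r}=\sum_{i_1,\dots,i_{2r}}\langle Y_{i_1},Y_{i_2}\rangle\cdots\langle Y_{i_{2r-1}},Y_{i_{2r}}\rangle .$$
If an index occurs exactly once, the term is linear in that vector and has mean zero. Every other tuple takes at most $r$ distinct values. There are at most $n^rr^{2r}$ such tuples: list $r$ indices, then assign an entry of the list to each position. By Cauchy–Schwarz and the AM–GM inequality, each term is at most $\frac1{2r}\sum_{s}\|Y_{i_s}\|^{2r}$, which has mean $\mathbb E\|Y_1\|^{2r}$. Divide by $n^{2r}$. ∎

## B Analysis of Data Model 1

### B.1 Proof of Theorem 4.3

Put $\varepsilon=n^{-\gamma}$, and fix an integer $r>K/(1-2\gamma)$.

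**Training.** Since $z$ and the noises are centered, the triples
$$Y_i=(x_it_i^\top-\Sigma,\ x_i,\ t_i),$$
viewed as Euclidean vectors, are i.i.d. with mean zero. For independent standard normal variables $g_j$, Jensen's inequality gives
$$\mathbb E\|\xi_M\|^{4r}=\sigma_{\xi,M}^{4r}\,\mathbb E\Big(\frac1{d_M}\sum_jg_j^2\Big)^{2r}\le\sigma_{\xi,M}^{4r}\,\mathbb E g_1^{4r}.$$
Each fixed moment of $\|z\|$ is $O(1)$, so $\mathbb E\|x\|^{4r}$ and $\mathbb E\|t\|^{4r}$ are $O(\log^{4r}n)$. Also $\|xt^\top\|=\|x\|\,\|t\|$ and $\|\Sigma\|=\|C\|=O(1)$. Cauchy–Schwarz therefore gives $\mathbb E\|Y_1\|^{2r}=O(\log^{4r}n)$. By Lemma A.1 and Markov's inequality,
$$\Pr(\|\bar Y\|>\varepsilon)=O\big(n^{-r(1-2\gamma)}\log^{4r}n\big)=O(n^{-K}).$$
Suppose from now on that $\|\bar Y\|\le\varepsilon$. Each of the three blocks of $\bar Y$ then has norm at most $\varepsilon$, so $\|S-\Sigma\|\le\varepsilon+\varepsilon^2$. Lemma 3.1 yields
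$$\|G-\Sigma\|\le4\varepsilon. \tag{2}$$

**Zero-shot classification.** The prompts are $\mathbf p_y=yD_Te_1$, so the prediction is the sign of $\langle w,x\rangle$, where $w=GD_Te_1$. We have
$$\Sigma D_Te_1=D_ICe_1,\qquad Ce_1=\mathbb E_{\mathscr P^{Tr}}[z\,z_{\rm core}]=(A,q)^\top .$$
Thus (2) shows that $\|w\|=O(1)$ and $u:=D_I^\top w=(A,q)^\top+O(\varepsilon)$.

Condition on the training set and on the pair $(y,a)$ of a test example. The margin
$$y\langle w,x\rangle=y\,\big(u_1z_{\rm core}+u_2z_{\rm spu}+\langle w,\xi_I\rangle\big)$$
is Gaussian, with
$$\text{mean}=u_1+ya\,u_2=A+ya\,q+O(\varepsilon),$$
$$\text{variance}=\sigma_{\rm core}^2u_1^2+\sigma_{\rm spu}^2u_2^2+\frac{\sigma_{\xi,I}^2}{d_I}\|w\|^2=\tau^2+O(\varepsilon).$$
The last step uses $\sigma_{\xi,I}^2/d_I=O(n^{-1}\log^2n)=O(\varepsilon)$. Since $A=O(1)$, $\tau\ge\sigma_{\rm core}=\Omega(1)$ and $\Phi$ is Lipschitz, the margin is positive with probability
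$$\Phi\Big(\frac{A+ya\,q}{\tau}\Big)\pm O(\varepsilon).$$
The leading term is $1-\Phi(\kappa_1)$ when $a\ne y$ and $1-\Phi(\kappa_2)$ when $a=y$. Each case has probability $1/2$ under $\mathscr P^\star$. ∎

### B.2 Proof of Theorem 5.1

The preceding proof uses three facts about $\mu(z)$: it is centered, each fixed moment of its norm is $O(1)$, and $Ce_1=(A,q)^\top$ with $1\le A=O(1)$. The first two hold for the masked captions. For the third,
$$Ce_1=\mathbb E\big[z\,\big(y+\psi_{\rm core}(z_{\rm core}-y)\big)\big]=(1+\pi_{\rm core}\sigma_{\rm core}^2,\ q)^\top .$$
This does not involve $\pi_{\rm spu}$. Monotonicity follows from
$$\frac{\partial}{\partial A}\,\frac{A-q}{\tau}=\frac{q^2\sigma_{\rm spu}^2+qA\sigma_{\rm core}^2}{\tau^3}>0 .\qquad ∎$$

## C Analysis of Data Model 2

### C.1 Proof of Lemma 4.5

Take a test example in class $(k,c)$. The true class scores $B+\alpha^2$ if $z_{k+m}=c\alpha$, and $B-\alpha^2$ otherwise. Class $(k,-c)$ receives the negative of this score. For each $j\ne k$, the larger score of the two classes $(j,\pm1)$ is $\beta(B+\alpha^2)$ or $\beta|B-\alpha^2|$, according to an independent fair coin.

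Since $\beta<1$, the half of the examples with $z_{k+m}=c\alpha$ is always classified correctly. For the other half there are three cases.

- If $B-\alpha^2<0$, the true class always loses to $(k,-c)$.
- If $0<B-\alpha^2<\beta(B+\alpha^2)$, it wins exactly when all $m-1$ coins give the smaller value. This has probability $2^{1-m}$.
- If $B-\alpha^2>\beta(B+\alpha^2)$, it always wins. ∎

### C.2 SL: Proof of Theorem 4.6

Let $V$ have columns $v_{k,c}=cD_I(e_k+\alpha e_{k+m})$. These weights define $h_1$, so it suffices to show that the hard-margin solution is a positive multiple of $V$. If $m=1$, the only constraint is $\langle W,V\rangle\ge1$, and the claim is immediate.

Let $m\ge2$, and put
$$\hat W=\frac{V}{(1-\beta)(1+\alpha^2)} .$$
Xue et al. use this matrix as a feasible point. We show that it is the optimum. It is feasible because, on a training image, $V$ gives the true class the score $1+\alpha^2$ and every other class at most $\beta(1+\alpha^2)$.

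Let $W$ be any feasible matrix, and let $j\ne k$. The training images in class $(k,c)$ with $(z_j,z_{j+m})=c'\beta(1,\alpha)$ have mean $v_{k,c}+\beta v_{j,c'}$. Averaging their constraints against class $(j,c')$ gives
$$\langle w_{k,c}-w_{j,c'},\ v_{k,c}+\beta v_{j,c'}\rangle\ge1 .$$
Now average over $c$, $c'$ and all ordered pairs $k\ne j$. The cross terms cancel because $v_{k,-c}=-v_{k,c}$, leaving
$$\frac{1-\beta}{2m}\langle W,V\rangle\ge1 .$$
Since $\|V\|^2=2m(1+\alpha^2)$, this says that $\langle W,\hat W\rangle\ge\|\hat W\|^2$. Hence $\|W\|^2\ge\|\hat W\|^2+\|W-\hat W\|^2$, and $\hat W$ is the unique optimum. The accuracy follows from Lemma 4.5. ∎

### C.3 MMCL: Proof of Theorems 4.7 and 5.2

Theorem 4.7 is the case $\pi=1$. Training averages equal their expectations and $\mathbb Ez=0$, so $S=\Sigma$. Lemma 3.1 gives $G=\Sigma$. The prompt for class $(j,c')$ is $c'D_Te_j$, so its score is $c'z^\top Ce_j$.

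To compute $Ce_j=\mathbb E[z\,\mu(z)_j]$, condition on the class $(k,c)$. The conditional expectation is $e_j+\alpha e_{j+m}$ if $k=j$, and $\pi\beta^2e_j$ otherwise. Therefore
$$m\,Ce_j=Be_j+\alpha e_{j+m},\qquad B=1+\pi(m-1)\beta^2,$$
and the learned classifier is $h_B$.

The inequality $B>\alpha^2\frac{1+\beta}{1-\beta}$ rearranges to $\pi>\tilde\pi$, and at $\pi=1$ to the condition of Theorem 4.7. Lemma 4.5 now gives the stated accuracies, except at $B=\alpha^2$ with $\pi<\tilde\pi$. There, an example with $z_{k+m}=-c\alpha$ has true score zero and loses unless all $m-1$ coins give the smaller value. The bound $\frac12+2^{-m}$ therefore holds under any tie-breaking rule. ∎
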